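# Ensemble Nyström in the Spectral Norm: The Exact Gain from p Experts

Claude

*Autonomous unpublished manuscript*

A kernel matrix $\mathbf K$ on $n$ points is often too large to form. The Nyström method replaces it with a rank-$k$ matrix computed from $l$ random columns. The Ensemble Nyström method of Kumar, Mohri and Talwalkar [16] averages $p$ such approximations, called experts. Their main theorem shows that the spectral error of the uniform average exceeds the best rank-$k$ error by $O(n\mathbf K_{\max}/\sqrt l)$, where $\mathbf K_{\max}$ is the largest diagonal entry. The number of experts affects only the deviation term of that bound, so the leading term is that of a single expert. The same authors observed that the error levels off as $p$ grows, and asked for the limiting value.

This paper determines the worst-case excess spectral error up to a constant factor. For every $p$ and every $k\le c\,l/\log l$, its order is

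$$
n\mathbf K_{\max}\sqrt{\frac{\log(2+k/M)}{(k+M)\,l}},\qquad M=\log\big(e+\min\{p,l\}\big). \tag{1}
$$

No eigengap or coherence assumption is made. For fixed $k$, averaging therefore improves the leading term by a factor of order $\sqrt{\log p}$, and the improvement ends once $p$ is a power of $l$.

The gain is polynomial when the $(k+1)$st eigenvalue $\sigma_{k+1}$ of $\mathbf K$ is not small. With $D=n\mathbf K_{\max}/\sigma_{k+1}$, we bound the excess by

$$
e^{CD}\,n\mathbf K_{\max}\big((pl)^{-1/2}+l^{-3/4}\big),
$$

again without an eigengap, and we show that the exponential dependence on $D$ is necessary. To our knowledge, these are the first gap-free spectral bounds for the method whose leading term decreases with $p$. The Frobenius inequality of [16] is not treated here.

Sect. 1 fixes notation and recalls the algorithms. Sect. 2 proves the upper bounds, by showing that no direction that matters can stay hidden from almost all experts. Sect. 3 gives the matching lower bound. Open questions are listed in Sect. 4, and earlier work is discussed in Sect. 5.

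## 1 Algorithms

Let $\mathbf K\in\mathbb R^{n\times n}$ be a nonzero symmetric positive semidefinite (SPSD) matrix with eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$, and let $\mathbf K_k$ be its best rank-$k$ approximation, where $1\le k\le l$. Write $\mathbf K=\mathbf K_{\max}X^\top X$. The columns $x_1,\dots,x_n\in\mathbb R^N$ of $X$ have norm at most 1, and by padding with zeros we may assume $N\ge k+2$. Set

$$
A=\frac1n\sum_{j=1}^n x_jx_j^\top .
$$

The eigenvalues of $A$ are $\lambda_i=\sigma_i/(n\mathbf K_{\max})$, with orthonormal eigenvectors $v_i$. We write $\lambda=\lambda_{k+1}$ and $D=1/\lambda$, and let $P_*$ be the projector onto the span of $v_1,\dots,v_k$. Since $\operatorname{tr}A\le1$, we have $k+1\le D\le\infty$.

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and a scalar added to a matrix stands for a multiple of the identity. The positive part of a symmetric matrix $F$ is $F_+$. It is the projection onto the SPSD cone, so $\|F_+-G_+\|_F\le\|F-G\|_F$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

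### 1.1 Standard Nyström method

For a set $S$ of $l$ indices, let $\mathbf C$ hold the corresponding columns of $\mathbf K$, and let $\mathbf W$ be the corresponding principal submatrix. The rank-$k$ Nyström approximation is $\widetilde{\mathbf K}=\mathbf C\mathbf W_k^+\mathbf C^\top$, with ties broken by any rule depending only on $S$. Put

$$
B=\frac1l\sum_{j\in S}x_jx_j^\top,\qquad E=B-A,
$$

and let $\beta_1\ge\beta_2\ge\cdots$ be the eigenvalues of $B$. The SVD of the sampled columns of $X$ gives $\widetilde{\mathbf K}=\mathbf K_{\max}X^\top PX$. Here $P$ projects onto $k$ leading eigenvectors of $B$, or onto the range of $B$ if its rank is less than $k$. The projector $Q=I-P$ commutes with $B$, and $\|BQ\|\le\beta_{k+1}$.

### 1.2 Ensemble Nyström

Draw $pl$ indices uniformly without replacement and split them into consecutive blocks $S_1,\dots,S_p$ of size $l$. A subscript $r$ marks the objects built from $S_r$. For fixed weights $\mu_r\ge0$ with sum 1, the ensemble is $\widetilde{\mathbf K}^{ens}=\sum_r\mu_r\widetilde{\mathbf K}_r$. Let $\mu_{\max}=\max_r\mu_r$ and $\bar P=\sum_r\mu_rP_r$. We study the normalized excess error

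$$
\mathcal E=\frac{\|\mathbf K-\widetilde{\mathbf K}^{ens}\|-\|\mathbf K-\mathbf K_k\|}{n\mathbf K_{\max}}
=\big\|A^{1/2}(I-\bar P)A^{1/2}\big\|-\lambda .
$$

For a failure probability $\delta\in(0,1)$, we write throughout

$$
z=\mu_{\max}\log(2/\delta).
$$

Uniform weights give $z=\log(2/\delta)/p$.

## 2 Theoretical Analysis

The experts are dependent because their samples are disjoint. We handle this with a Brascamp–Lieb inequality for random permutations, the case of disjoint blocks in [3, Sect. 4.2.2].

**Theorem 1 ([3]).** *For nonnegative functions $f_1,\dots,f_p$,*

$$
\mathbb E\prod_r f_r(S_r)\le\prod_r\big(\mathbb Ef_r(S_r)^2\big)^{1/2}.
$$

Let $f$ be any real function of a uniform $l$-subset $S$, and take $f_r=\exp(\mu_rf/(2\mu_{\max}))$. Jensen's and Markov's inequalities show that, with probability at least $1-\delta$,

$$
\sum_r\mu_rf(S_r)\le\log\mathbb Ee^{f(S)}+2\mu_{\max}\log(1/\delta). \tag{2}
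$$

We also use Hoeffding's comparison [13, 14]: the expectation of a convex function of a sum of vectors sampled without replacement is at most its value under independent sampling. Under independent sampling, $\mathbb E\|E\|_F^2\le1/l$, and replacing one point changes $\|E\|_F$ by at most $\sqrt2/l$. The bounded differences inequality and the comparison give, for $t\ge0$,

$$
\mathbb E\exp\big(t\sqrt l\,\|E\|_F\big)\le e^{t+t^2/4},\qquad
\Pr\big[\sqrt l\,\|E\|_F>1+t\big]\le e^{-t^2}. \tag{3}
$$

### 2.1 Standard Nyström method

We begin with the typical behavior of one expert. The argument is a standard one (see [2, 19, 21]), and serves as a baseline.

**Theorem 2.** *Let $2\le d\le D$ with $d$ finite. For $t\ge0$ put $\Lambda=t+\log(2d)$ and $g(t)=24\sqrt{\Lambda/(dl)}+144\Lambda/l$. With probability at least $1-e^{-t}$, one expert satisfies $\|A^{1/2}QA^{1/2}\|\le\lambda+g(t)$. Consequently, with probability at least $1-\delta$,*

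$$
\mathcal E\le C\left[\sqrt{\frac{\log d+z}{dl}}+\frac{\log d+z}{l}\right]. \tag{4}
$$

*Proof.* Let $\gamma=1/d+36\Lambda/l$ and $\theta=\sqrt{\Lambda/(l\gamma)}\le1/6$. The vectors $y_j=\sqrt\gamma(A+\gamma)^{-1/2}x_j$ have norm at most 1. Their second moment matrix $\Sigma$ satisfies $\Sigma\preceq\gamma$ and $\operatorname{tr}\Sigma\le1$. Put $T=\sum_{j\in S}(y_jy_j^\top-\Sigma)$.

For a uniform index $j$, we have $\mathbb Ee^{\pm\theta(y_jy_j^\top-\Sigma)}\preceq e^{\theta^2\Sigma}$. Independent symmetric matrices satisfy $\mathbb E\operatorname{tr}e^{\sum Z_j}\le\operatorname{tr}\exp\sum\log\mathbb Ee^{Z_j}$ [24]. With Hoeffding's comparison, this gives

$$
\mathbb E\operatorname{tr}(\cosh(\theta T)-I)\le\operatorname{tr}(e^{l\theta^2\Sigma}-I)\le de^{\Lambda}.
$$

Hence $\theta\|T\|\le3\Lambda$, except with probability at most $4de^{-2\Lambda}\le e^{-t}$. On this event,

$$
(1-3\theta)(A+\gamma)\preceq B+\gamma\preceq(1+3\theta)(A+\gamma).
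$$

It follows that $\|QAQ\|+\gamma\le\frac{1+3\theta}{1-3\theta}(\lambda+\gamma)$. Since $\lambda\le\gamma$, we get $\|A^{1/2}QA^{1/2}\|-\lambda\le24\gamma\theta\le g(t)$.

Let $t(S)$ be the least $t\ge0$ for which this last bound holds. Then $\mathbb Ee^{t(S)/2}\le2$, so (2) gives $\sum_r\mu_rt(S_r)\le2+4z$ with probability at least $1-\delta$. The triangle inequality and the concavity of $g$ yield $\mathcal E\le g(2+4z)$. ∎

The leading term of (4) does not depend on $p$. To improve it, we must study rare samples.

The first lemma gives a lower bound on the probability that the discarded eigenvalues all stay low while one prescribed direction keeps its weight. It remains informative when $De^{-L}>1$, where a union bound gives nothing.

**Lemma 1.** *Let $l\le n/4$ and $L\ge1$, and suppose that $\theta=\sqrt{LD/l}\le1/100$. For every unit vector $y$ with $y^\top Ay\ge\lambda$,*

$$
\Pr\Big[\beta_{k+1}\le(1+9\theta)\lambda,\ \ y^\top By\ge(1-52\theta)\,y^\top Ay\Big]\ge\tfrac1{12}\exp\big(-16Le^{-L}D\big).
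$$

*Proof.* **A determinantal weight.** For a symmetric matrix $H$, define

$$
h(H)=\frac{\det(I-e^{H-L})}{(1-e^{-L})^N}\quad\text{if }H\prec L,\qquad h(H)=0\quad\text{otherwise}.
$$

Put $\varepsilon=1/(e^L-1)\le\min\{1,2e^{-L}\}$. The function $t\mapsto\log(1-e^{t-L})$ is concave and so lies below its tangent at 0. Hence

$$
h(H)\le e^{-\varepsilon\operatorname{tr}H}. \tag{5}
$$

Let $H\prec L$, let $b$ be a unit vector, and put $w=e^{(H-L)/2}b$ and $a=w^\top(I-e^{H-L})^{-1}w\ge0$. We claim that for every real $s$,

$$
h(H+sbb^\top)\ge h(H)\big(1-(e^s-1)a\big). \tag{6}
$$

We may assume $(e^s-1)a<1$, which means that $G=e^{H-L}+(e^s-1)ww^\top\prec I$. By the majorization form of the Golden–Thompson inequality [5, Sect. IX.3], the eigenvalues of $e^{H-L+sbb^\top}$ are weakly majorized by those of

$$
e^{(H-L)/2}\,e^{sbb^\top}e^{(H-L)/2}=G.
$$

In particular $H+sbb^\top\prec L$. Since $-\log(1-t)$ is convex and increasing, $\det(I-e^{H-L+sbb^\top})\ge\det(I-G)$. The matrix determinant lemma now gives (6).

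**Independent selection.** Order the points so that $\omega_j=\langle x_j,y\rangle^2$ is nonincreasing. Let $\xi_j$ be independent Bernoulli variables with mean $q=(1+6\theta)l/n$. Put $b_j=(I-P_*)x_j$ and

$$
H_m=\sum_{j\le m}\big(\theta\xi_j-(\theta+\theta^2)q\big)b_jb_j^\top,\qquad
Z_m=\theta\sum_{j\le m}(\xi_j-q).
$$

The $j$th increment of $H_m$ has rank at most one, and its trace $s_j$ satisfies $\mathbb Ee^{s_j}\le1$. By (6), $h(H_m)$ is a submartingale starting from 1.

For $t\ge0$ we have $\mathbb Ee^{-t(\xi_j-q)}\le e^{qt^2/2}$. Therefore

$$
V_m=\exp\big(-\varepsilon\operatorname{tr}H_m-Z_m-3\theta^2qm\big)
$$

is a supermartingale starting from 1. Let $T$ be the first $m$ with $Z_m<-1-3\theta^2qm$. On $\{T\le n\}$, (5) gives $h(H_T)\le V_T/e$. Optional stopping yields

$$
\mathbb E\big[h(H_n);\,T>n\big]\ge1-1/e .
$$

By (5) again, $\mathbb Eh(H_n)^2\le e^{4\varepsilon\theta^2qn}\le\exp(16Le^{-L}D)$. By Cauchy–Schwarz, the event $\{H_n\prec L,\ T>n\}$ has probability at least $\frac13\exp(-16Le^{-L}D)$.

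On this event, since $L/\theta=\theta\lambda l$ and $\sum_jb_jb_j^\top\preceq n\lambda$,

$$
\sum_j\xi_jb_jb_j^\top\preceq(1+9\theta)\lambda l .
$$

Also $\sum_{j\le m}\xi_j\ge(1-3\theta)qm-1/\theta$ for every $m$. We have $(1-3\theta)qn\ge(1+\theta)l$ and $1/\theta\le\theta\lambda l$, so $\sum_j\xi_j\ge l$. Summation by parts against the nonincreasing weights $\omega_j\in[0,1]$ gives

$$
\sum_j\xi_j\omega_j\ge(1+\theta)\,l\,y^\top Ay-1/\theta\ge l\,y^\top Ay .
$$

**Fixed sample size.** By Bernstein's inequality, $\Pr[\sum_j\xi_j>(1+26\theta)l]\le e^{-100LD}$. Excluding this event removes at most half of the probability found above.

Obtain $S$ from $\{j:\xi_j=1\}$ by deleting or adding uniformly random indices until its size is $l$. Then $S$ is a uniform $l$-subset. On our event only deletions occur, and each index is deleted with probability at most $26\theta$. By Markov's inequality, with conditional probability at least $1/2$, at most a fraction $52\theta$ of $\sum_j\xi_j\omega_j$ is lost. Finally, the min–max principle gives $\beta_{k+1}\le\|(I-P_*)B(I-P_*)\|\le(1+9\theta)\lambda$. ∎

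The second lemma shows that a vector which the experts almost never see must be almost orthogonal to every leading eigenvector of $A$, however small the eigengaps are.

**Lemma 2.** *Let $l\le n/4$, $i\le k$ and $\lambda_i>0$. For every unit vector $y$,*

$$
|\langle v_i,y\rangle|\le e^{C/\lambda_i}\Big(\big(\mathbb E\|Py\|^2\big)^{1/2}+l^{-1/4}\Big).
$$

*Proof.* Write $v=v_i$, $u=\lambda_i$ and $\kappa=1/u\ge i$. We may assume $\sqrt l\ge200\kappa$, since otherwise the right side exceeds 1 for a suitable $C$. Put $q=l/n$ and $s=\sqrt{lu}\ge2$.

Let $x_{(1)},\dots,x_{(n)}$ be a uniformly random ordering of the points, and let $S$ consist of the first $l$ of them. We construct a random vector $Z$ with

$$
\mathbb EZ=v,\qquad\mathbb E\|Z\|^2\le e^{C\kappa},\qquad\mathbb E\|QZ\|\le e^{C\kappa}l^{-1/4}. \tag{7}
$$

The lemma then follows from $\langle v,y\rangle=\mathbb E\langle Z,Py\rangle+\mathbb E\langle QZ,y\rangle$.

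**Step 1: an exact identity.** For symmetric $Y$, let $\nu(Y)$ be the number of nonpositive eigenvalues, and set

$$
\chi(Y)=(-1)^{\nu(Y)}\,\mathbf 1\{\nu(Y)<i\},\qquad
F(Y)=\chi(Y)\det Y=|\det Y|\,\mathbf 1\{\nu(Y)<i\}.
$$

Take $Y=lu-\sum_j\xi_jx_jx_j^\top$, with independent Bernoulli variables $\xi_j$ of mean $q$, and put $a=\mathbb EF(Y)$. Since $Av=uv$, we have $Yv=-\sum_j(\xi_j-q)\langle x_j,v\rangle x_j$. Multiplying by $\chi(Y)\operatorname{adj}(Y)$ gives

$$
F(Y)\,v=-\sum_j(\xi_j-q)\langle x_j,v\rangle\,\chi(Y)\operatorname{adj}(Y)x_j .
$$

The vector $\operatorname{adj}(Y+txx^\top)x$ does not depend on $t$, by the Sherman–Morrison formula and continuity. Averaging the $j$th term over $\xi_j$ therefore replaces $(\xi_j-q)\chi(Y)$ with $q(1-q)$ times the change in $\chi$ caused by inserting $j$.

Group the resulting terms by the size $m$ of the set after insertion. There are $m\binom nm$ such sets with a marked element, each of weight $q^m(1-q)^{n-m+1}$. Define

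$$
b(m)=\tbinom nm q^m(1-q)^{n-m},\qquad
Y_m=lu-\sum_{j\le m}x_{(j)}x_{(j)}^\top,\qquad
g_m=\operatorname{adj}(Y_m)x_{(m)}.
$$

Provided $a>0$, which Step 3 shows, we obtain $\mathbb EZ=v$ for

$$
Z=-\frac{1-q}{a}\sum_{m=1}^n m\,b(m)\big(\chi(Y_m)-\chi(Y_{m-1})\big)\langle x_{(m)},v\rangle\,g_m . \tag{8}
$$

By interlacing, $\nu(Y_m)$ is nondecreasing, with increments at most 1. A term of (8) is nonzero only if $\nu$ jumps at time $m$ to a value at most $i$. Call such a time a *crossing*. There are at most $i\le\kappa$ crossings.

**Step 2: upper bounds on minors.** Work in the eigenbasis of $A$. Let $\Lambda=l(u-A)$, and let $\Gamma$ be diagonal with entries $\Gamma_j=\max\{|\Lambda_j|,s\}$. Call $j$ *exceptional* if $\Lambda_j<s$. Such an index has $\lambda_j\ge u/2$, so there are at most $2\kappa$ of them. Also $\lambda_j\le u+\Gamma_j/l$ for all $j$, which gives $\|\Gamma^{-1}A\|\le2u/s$. Define

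$$
\|G\|_*=|\operatorname{tr}(\Gamma^{-1}G)|+2\sqrt\kappa\,\|\Gamma^{-1/2}G\Gamma^{-1/2}\|_F .
$$

Then $\|x_jx_j^\top\|_*\le3\kappa/\sqrt l$ and $\|A\|_*\le4\sqrt{\kappa/l}$.

Let $\pi_r(Y)$ be the product of all but the $r$ smallest singular values of $Y$. Put $W_m=\exp(6\kappa+2+\|\Lambda-Y_m\|_*)$. We claim that whenever $\nu(Y_m)\le i$,

$$
\pi_r(Y_m)\le s^{-r}\,W_m\det\Gamma\qquad(r=0,1,2). \tag{9}
$$

Write $\Gamma^{-1/2}Y_m\Gamma^{-1/2}=I-T$. Since $\pi_r$ is the spectral norm of an exterior power, $\pi_r(Y_m)\le s^{-r}\pi_r(I-T)\det\Gamma$. By the law of inertia, at most $i\le\kappa$ eigenvalues of $T$ are at least 1. For an eigenvalue $t$, bound $|1-t|$ by $e^{-t}$ if $t<1$ and by $e^t$ otherwise. Each of these bounds is at least $1/e$, so

$$
\pi_r(I-T)\le\exp\big(r-\operatorname{tr}T+2\sqrt\kappa\,\|T\|_F\big).
$$

Now $T=(I-\Gamma^{-1}\Lambda)+\Gamma^{-1/2}(\Lambda-Y_m)\Gamma^{-1/2}$. The first summand is SPSD, with Frobenius norm at most $2\sqrt{2\kappa}$. This proves (9).

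To control $W_m$, set

$$
E_m=\frac1m\sum_{j\le m}x_{(j)}x_{(j)}^\top-A,\qquad
U=2l\max_{l/2\le m\le2l}\|E_m\|_*,\qquad
\tau_m=\frac{|m-l|}{\sqrt l}.
$$

The sequence $E_m$ is a reverse martingale. Doob's inequality and Hoeffding's comparison give $\mathbb Ee^{4U}\le4\,\mathbb Ee^{16\|G\|_*}$, where $G$ is a sum of $\lceil l/2\rceil$ independent copies of $x_jx_j^\top-A$ with $j$ uniform. These summands are centered and have $\|\cdot\|_*$-norm at most 1. For such sums, Bousquet's form of Talagrand's inequality [7] states that for $t\ge0$,

$$
\log\mathbb Ee^{t\|G\|_*}\le t\,\mathbb E\|G\|_*+(e^t-t-1)\big(\varsigma^2+2\,\mathbb E\|G\|_*\big),
$$

where $\varsigma^2$ is the largest variance of $f(G)$ over linear functionals $f$ of dual norm at most 1.

The vector $\tilde x=\Gamma^{-1/2}x_j$ satisfies $\|\tilde x\|^2\le1/s$. Hence $l\,\mathbb E\|\tilde x\|^4\le\kappa$ and $\mathbb E\|G\|_*\le3\kappa$. For $\|H\|_F\le1$,

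$$
l\,\mathbb E(\tilde x^\top H\tilde x)^2\le(l/s)\|\Gamma^{-1}A\|\le2,
$$

so $\varsigma^2\le18\kappa$. We conclude that

$$
\mathbb Ee^{4U}\le e^{C\kappa}. \tag{10}
$$

We also have, for all $0\le m\le n$,

$$
(1+m/l)\,b(m)\,W_m\le l^{-1/2}\exp\big(C\kappa+U-5\sqrt\kappa\,\tau_m\big). \tag{11}
$$

For $l/2\le m\le2l$, this follows from the Stirling bound $b(m)\le Cl^{-1/2}e^{-\tau_m^2/4}$ and from $\|\Lambda-Y_m\|_*\le U+4\sqrt\kappa\,\tau_m$. For the other $m$, put $m'=\max\{m,l\}$. Then $b(m)\le e^{-m'/8}$, while $\|\Lambda-Y_m\|_*+5\sqrt\kappa\,\tau_m\le11\kappa m'/\sqrt l\le m'/16$.

**Step 3: a lower bound on $a$.** The function $F$ is convex along every line $Y+txx^\top$. Indeed, the determinant is affine in $t$, and unless it vanishes identically, $\nu$ is constant on each interval where it is nonzero.

Let $\mathbb E'$ denote expectation when the $\xi_j$ have mean $(1-t/s)q$, with $0<t\le1$. Applying Jensen's inequality one coordinate at a time gives

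$$
\mathbb E'F(Y)\ge F(\mathbb E'Y)=\prod_j|\Lambda_j+tl\lambda_j/s| .
$$

Here $\nu(\mathbb E'Y)<i$ because $\Lambda_j+tl\lambda_j/s>0$ for every $j\ge i$.

Each nonexceptional factor is at least $\Gamma_j$. Each exceptional factor has the form $\Gamma_j|\alpha+t\alpha'|$ with $\max\{|\alpha|,|\alpha'|\}\ge1/2$, and then $\int_0^1\log|\alpha+t\alpha'|\,dt\ge-\log(8e)$. Thus some $t$ satisfies $\mathbb E'F(Y)\ge e^{-C\kappa}\det\Gamma$.

On sets of size $m$, the likelihood ratio of the new law to the old one is at most

$$
\exp\Big(\frac{t(l-m)}{s(1-q)}\Big)\le e^{2\sqrt\kappa\,\tau_m}.
$$

By Cauchy–Schwarz and (9)–(11),

$$
\big(\mathbb E'F(Y)\big)^2\le a\sum_mb(m)\,e^{4\sqrt\kappa\,\tau_m}\,\mathbb EF(Y_m)\le a\,e^{C\kappa}\det\Gamma .
$$

Hence $a\ge e^{-C\kappa}\det\Gamma$. Since $\|g_m\|\le\pi_1(Y_m)$, relations (8), (9) and (11) give $\|Z\|\le e^{C\kappa+U}$. With (10), this proves the second part of (7).

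**Step 4: $Z$ is close to the range of $P$.** Let $m$ be a crossing. Some matrix on the segment from $Y_{m-1}$ to $Y_m$ is singular. Its adjugate maps $x_{(m)}$ to $g_m$, so it annihilates $g_m$. Thus $\|Y_mg_m\|\le\|g_m\|$.

Let $\gamma>0$ be the $(i+1)$st smallest eigenvalue of $Y_m$. The eigenvalue that has just crossed zero lies in $[-1,0]$. The second smallest singular value of $Y_m$ is therefore at most $\max\{1,\gamma\}$, and

$$
\|g_m\|\le\max\{1,\gamma\}\,\pi_2(Y_m).
$$

Put $Y'=lu-mB$ and $\rho_m=\|Y_m-Y'\|=m\|E_m-E_l\|$. The matrix $Y'$ commutes with $Q$, and by Weyl's inequality it is at least $\gamma-\rho_m$ on the range of $Q$. Hence

$$
(\gamma-\rho_m)\|Qg_m\|\le\|Y'g_m\|\le(1+\rho_m)\|g_m\|,
$$

so $\gamma\|Qg_m\|\le(1+2\rho_m)\|g_m\|$. Whether $\gamma\le1$ or $\gamma>1$, it follows that $\|Qg_m\|\le(1+2\rho_m)\pi_2(Y_m)$. By (8), (9) and (11),

$$
\|QZ\|\le e^{C\kappa+U}\,l^{-1/2}\max_m(1+2\rho_m)e^{-\tau_m}. \tag{12}
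$$

We have $\rho_m\le\|mE_m-lE_l\|_F+\tau_m\sqrt l\,\|E_l\|_F$. Up to sign, $mE_m-lE_l$ is a sum $T_j$ of $j=|m-l|$ consecutive centered terms, read forward or backward from position $l$. Since $T_j/(n-j)$ is a martingale, Doob's inequality gives $\mathbb E\max_{j\le J}\|T_j\|_F^2\le CJ$ for $J\le n/2$. A longer range splits into at most three such ranges. Summing over unit intervals of $\tau_m$ yields

$$
\mathbb E\max_m(1+2\rho_m)^2e^{-2\tau_m}\le C\sqrt l .
$$

Cauchy–Schwarz, (10) and (12) now give the last part of (7). ∎

### 2.2 Ensemble Nyström method

The next lemma connects these estimates to the ensemble. A positive excess error produces a direction that has large variance but is rarely seen by an expert.

**Lemma 3.** *Suppose $z\le1$ and $D<\infty$. With probability at least $1-\delta$, either $\mathcal E\le0$ or there is a unit vector $y$ with*

$$
y^\top Ay\ge\lambda+\mathcal E,\qquad
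\|(A-\lambda)_+y\|\le\frac{8D}{\sqrt l},\qquad
y^\top(\mathbb EP)\,y\le CD^2\big(z+l^{-1/2}\big). \tag{13}
$$

*Proof.* By (2) and (3), $\sum_r\mu_r\|E_r\|_F\le4/\sqrt l$ with probability at least $1-\delta/2$.

Let $\mathcal V$ be spanned by the eigenvectors of $A$ with eigenvalue at least $\lambda/2$, so that $\dim\mathcal V\le2D$. Put $\delta'=\delta/(4\cdot9^{2D})$ and $z'=\mu_{\max}\log(1/\delta')\le CDz$. For fixed $w\ne0$, apply (2) to $f=\pm\|Pw\|^2/(4\|w\|^2)$, using $e^t\le1+t+t^2$ for $|t|\le1$. With probability at least $1-2\delta'$,

$$
|w^\top(\bar P-\mathbb EP)w|\le\tfrac14\,w^\top(\mathbb EP+32z')\,w .
$$

Take a union bound over a $1/4$-net of the unit sphere of $\mathcal V$, in the norm defined by $\mathbb EP+32z'$. There is such a net with at most $9^{2D}$ points, and the inequality extends from it to all of $\mathcal V$ with $1/2$ in place of $1/4$. So, with probability at least $1-\delta/2$,

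$$
w^\top(\mathbb EP)\,w\le2\,w^\top\bar Pw+CDz\|w\|^2\qquad\text{for all }w\in\mathcal V. \tag{14}
$$

Assume that both events hold and that $\mathcal E>0$. Let $y$ be a unit eigenvector of $\sum_r\mu_rA^{1/2}Q_rA^{1/2}$ with eigenvalue $\lambda+\mathcal E$. With $w=A^{1/2}y$,

$$
y^\top Ay=\lambda+\mathcal E+w^\top\bar Pw, \tag{15}
$$

which gives the first claim. Next,

$$
\|(A-\lambda)_+Q_r\|\le\|E_r\|_F+\|(B_r-\lambda)_+Q_r\|\le2\|E_r\|_F .
$$

Applying $(A-\lambda)_+$ to the eigenvector equation gives the second claim.

Put $\alpha=y^\top(A-\lambda)_+y\le8D/\sqrt l$. By (15), both $w^\top\bar Pw$ and $y^\top(\lambda-A)_+y$ are at most $\alpha$. The component of $y$ orthogonal to $\mathcal V$ therefore has squared norm at most $2D\alpha$. Also $\|w-\sqrt\lambda\,y\|^2\le y^\top|A-\lambda|\,y\le2\alpha$, so $y^\top\bar Py\le6D\alpha$. Applying (14) to the projection of $y$ onto $\mathcal V$ gives the third claim. ∎

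We can now prove the main result.

**Theorem 3.** *Let $\mathbf K$ be SPSD, let the weights $\mu$ be fixed in the simplex, and let $\delta\in(0,1)$. Put*

$$
z=\mu_{\max}\log(2/\delta),\qquad M=\log\big(e+\min\{l,1/z\}\big),\qquad D=n\mathbf K_{\max}/\sigma_{k+1}.
$$

*Let $d$ be any finite number in $[2,D]$; the choice $d=k+1$ is always allowed. Each of the following inequalities holds with probability at least $1-\delta$:*

$$
\|\mathbf K-\widetilde{\mathbf K}^{ens}\|\le\|\mathbf K-\mathbf K_k\|+Cn\mathbf K_{\max}\left[\sqrt{\frac{\log(2+d/M)+z}{(d+M)\,l}}+\frac{\log d+z}{l}\right], \tag{16}
$$

$$
\|\mathbf K-\widetilde{\mathbf K}^{ens}\|\le\|\mathbf K-\mathbf K_k\|+e^{CD}\,n\mathbf K_{\max}\left[\sqrt{\frac zl}+\frac1{l^{3/4}}\right]. \tag{17}
$$

*Proof.* We begin with (17), where we may assume $D<\infty$. If $z\ge1/6$, it follows from (4) with $d=2$ and the trivial bound $\mathcal E\le1$.

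If $z<1/6$, then $\mu_{\max}<1/4$, so $l\le n/4$. Suppose that $\mathcal E>0$ on the event of Lemma 3, and take $y$ as in (13). Then

$$
\mathcal E\le y^\top(A-\lambda)_+y\le\|P_*y\|\cdot8D/\sqrt l .
$$

Lemma 2 is a statement about the deterministic matrix $\mathbb EP$ that holds for all unit vectors, so it applies to $y$. Since $k\le D$ and $1/\lambda_i\le D$ for $i\le k$, it gives $\|P_*y\|\le e^{CD}(\sqrt z+l^{-1/4})$. This proves (17).

For (16), put $\phi(t)=\log(2+t/M)/(t+M)$, which is decreasing for $t\ge0$. Let $m=c_0M$, where $c_0\le1/100$ is a small absolute constant chosen in Case 1. If $M$ is bounded by an absolute constant, then (16) follows from (4). We may therefore assume that $M$ is large in terms of $c_0$. In particular,

$$
l\ge e^{M/2},\qquad z\le e^{-M/2},\qquad l\le n/4 .
$$

*Case 1: $D<m$.* By (17), $\mathcal E\le2e^{Cm-M/8}/\sqrt l$. For $c_0$ small enough, this is at most $1/\sqrt{Ml}$. Since $d\le M$, it is at most $C\sqrt{\phi(d)/l}$.

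*Case 2: $m\le D\le m^2$.* Take $L=1+2\log(D/m)$ and $\theta=\sqrt{LD/l}\le1/100$. Then $Le^{-L}D\le e^{-L/2}D\le m$, and

$$
\frac1{m\sqrt l}\le\theta\lambda=\sqrt{\frac{L}{Dl}}\le C\sqrt{\frac{\phi(D)}l}\le C\sqrt{\frac{\phi(d)}l}.
$$

It suffices to show that $\mathcal E\le200\theta\lambda$ on the event of Lemma 3. Suppose otherwise, fix $y$ as in (13), and draw a fresh sample $S$.

By Lemma 1 and (3), with probability at least $e^{-16m}/24$, the event of Lemma 1 holds and $\|E\|_F\le m/\sqrt l$. Put $u=(1+9\theta)\lambda$. For such a sample, $\beta_{k+1}\le u$ and

$$
y^\top By\ge(1-52\theta)(1+200\theta)\lambda\ge u+\theta\lambda .
$$

Since $(B-u)_+=P(B-u)_+$, we obtain

$$
\theta\lambda\le y^\top(B-u)_+y\le\|Py\|\big(\|(A-\lambda)_+y\|+\|E\|_F\big)\le\|Py\|\,\frac{9m^2}{\sqrt l}.
$$

Thus $\|Py\|\ge1/(9m^3)$ for such samples, and $y^\top(\mathbb EP)y\ge c\,m^{-6}e^{-16m}$. But (13) gives $y^\top(\mathbb EP)y\le Cm^4e^{-M/4}\le Cm^4e^{-25m}$. This is a contradiction for large $m$.

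*Case 3: $D>m^2$.* Apply (4) with $d'=\max\{d,m^2\}$ in place of $d$. Since $d'\ge m^2$, we have $(\log d')/d'\le C\phi(d')\le C\phi(d)$. If $d'\ne d$, then the term $(\log d')/l$ is also at most $C\sqrt{\phi(d)/l}$, because $l\ge e^{M/2}$. ∎

For uniform weights and constant $\delta$, Theorem 3 of [16] gives $\mathcal E=O(l^{-1/2})$, and the baseline (4) gives a leading term of order $\sqrt{\log(k+1)/(kl)}$. Inequality (16) improves both by an unbounded factor, for example by a factor of order $\sqrt{\log\min\{p,l\}}$ when $k$ is fixed. For bounded $D$, inequality (17) gains a factor $\sqrt p$ up to $p=\sqrt l$. We have not optimized the constants, or tracked the finite-population and diameter factors in the deviation term of [16].

## 3 Lower Bound

The following example hides a leading eigenvector behind many slightly smaller directions whose sample variances fluctuate more than its own.

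**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Let $l\ge2$, $1\le k\le c\,l/\log l$ and $p\ge1$, and put $M=\log(e+\min\{p,l\})$. For arbitrarily large $n$, there is an SPSD matrix $\mathbf K$ such that for every fixed $\mu$ in the simplex, with probability at least $0.99$,*

$$
\|\mathbf K-\widetilde{\mathbf K}^{ens}\|\ge\|\mathbf K-\mathbf K_k\|+c\,n\mathbf K_{\max}\sqrt{\frac{\log(2+k/M)}{(k+M)\,l}} .
$$

*If $p\le l$, this holds simultaneously for all $\mu\in\mathbb R^p$, and hence also for weights fitted to the data.*

*Proof.* Let $m=\lceil C_0(k+M)\rceil$, where $C_0$ is a large absolute constant, and put

$$
\lambda=\frac1{8m},\qquad L=\log\frac mM,\qquad\eta=\frac18\sqrt{\frac{\lambda L}l}.
$$

The number $\eta$ has the order of the square root in the theorem. If $c$ is small in terms of $C_0$, then $l$ is large, $M\le2\log l$, $\lambda l\ge400\log l$ and $\eta\le\lambda/4$.

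Take orthonormal vectors $v,e_1,\dots,e_m,f_1,\dots,f_{k-1}$, and let $n\ge pl$ be a multiple of $8m$. Choose the points as follows:

- Half of them equal $\sqrt{2(\lambda+\eta)}\,v$.
- A fraction $\lambda$ equals each $e_j$.
- A fraction $2\lambda$ equals each $f_j$.
- The rest are zero.

Their Gram matrix has $\mathbf K_{\max}=1$ and $\lambda_{k+1}=\lambda$, and $Av=(\lambda+\eta)v$.

The matrix $B$ is diagonal in this basis. Hence $Pv=0$ unless one of the following three events occurs. We first bound their probabilities under independent sampling.

1. $v^\top Bv\ge\lambda+2\eta$. By Hoeffding's inequality, this has probability at most $e^{-l\eta^2/(8\lambda^2)}=e^{-mL/64}$.

2. $f_j^\top Bf_j\le\lambda+2\eta$ for some $j$. By Chernoff's inequality, this has probability at most $ke^{-\lambda l/16}$.

3. $e_j^\top Be_j\le\lambda+2\eta$ for all $j$. Let $\Phi$ be the standard normal distribution function. For $\lambda\le1/4$ and integers $t\in[l\lambda,l]$, Slud's inequality [22] states that
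$$
\Pr[\mathrm{Bin}(l,\lambda)\ge t]\ge1-\Phi\Big(\frac{t-l\lambda}{\sqrt{l\lambda(1-\lambda)}}\Big).
$$
For large $C_0$, each $e_j^\top Be_j$ therefore exceeds the threshold with probability at least $1-\Phi(\sqrt L/2)\ge e^{-L/2}$. The joint distribution function of multinomial counts is at most the product of the marginal ones [17]. So this event has probability at most $\exp(-me^{-L/2})=e^{-\sqrt{mM}}$.

For large $C_0$, each of the three bounds is at most $e^{-10M}$. As $n\to\infty$, the law of a sample without replacement converges to the independent one. Thus $\Pr[Pv\ne0]\le4e^{-10M}$ for large $n$.

If $p\le l$, a union bound shows that $P_rv=0$ for all $r$ with probability at least $0.99$. Every expert then annihilates $X^\top v$, which is an eigenvector of $\mathbf K$ with eigenvalue $n(\lambda+\eta)$. Any linear combination of the experts has error at least $n(\lambda+\eta)$.

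If $p>l$, Markov's inequality shows that, with probability at least $0.99$, the experts with $P_rv\ne0$ have total weight at most $400\,l^{-10}\le\eta/(4\lambda)$. Then

$$
\mathcal E\ge(\lambda+\eta)\Big(1-\frac{\eta}{4\lambda}\Big)-\lambda\ge\frac\eta2 . \qquad\blacksquare
$$

Take uniform weights, $\delta=0.01$ and $d=k+1$ in (16). The two definitions of $M$ then agree up to a constant factor, and the second term in the bracket is dominated by the first when $k\le c\,l/\log l$. Theorems 3 and 4 together establish (1).

The same example shows that the factor $e^{CD}$ in (17) cannot be replaced by $e^{o(D)}$. For $k=1$ and $l\ge p^2$, it has $D$ of order $\log p$ and $\mathcal E\ge c/\sqrt{Dl}$. Any valid prefactor must therefore be at least $c\sqrt{p/D}$.

## 4 Summary and Open Questions

The worst-case excess spectral error of the uniform Ensemble Nyström method has order (1). For $p\le l$, no rule for learning the weights improves this order. For this norm and in the worst case, this also answers the saturation question of [16]. With arbitrarily many experts and fixed weights, the excess levels off at order $n\mathbf K_{\max}/\sqrt{l\log l}$ when $k\le\log l$. When $\log^2l\le k\le c\,l/\log l$, a single expert already attains the order of the whole ensemble.

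Two questions remain open. We do not know the best exponent of $l$ in (17). The term $l^{-3/4}$ comes mainly from comparing the sample at a crossing with the sample of size $l$, and may be improvable. We also have no matching lower bound when $k$ exceeds $c\,l/\log l$.

## 5 Bibliographical and Historical Remarks

The closest earlier result is Theorem 3 of Kumar, Mohri and Talwalkar [16], which builds on the additive bounds of Drineas and Mahoney [10]. Sharper bounds for a single approximation were obtained under coherence assumptions by Gittens and Mahoney [12], and under eigengap or decay assumptions by Jin et al. [15]. Concentration of regularized covariance matrices, which underlies Theorem 2, was used by Bach [2], by Rudi, Canas and Rosasco [21], and by Musco and Musco [19].

Without truncation of $\mathbf W$, $\widetilde O(1/\epsilon)$ uniform columns give spectral error $\epsilon n\mathbf K_{\max}$; see Bhattacharjee, Musco and Rutkowski [6]. That approximation has rank up to $l$, and Theorem 4 shows that its rate does not carry over to the rank-$k$ experts of [16]. Wang and Zhang [25] proved lower bounds on the relative error of standard and ensemble Nyström approximations. Averages of empirical projectors also occur in distributed PCA, where Fan, Wang, Wang and Zhu [11] analyze them under an eigengap.

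Several ingredients of the proofs have known origins. Theorem 1 extends an inequality of Carlen, Lieb and Loss [8]. Lemma 1 combines the stepwise use of Golden–Thompson by Ahlswede and Winter [1] with a barrier in the spirit of Batson, Spielman and Srivastava [4]. Related estimates on the Gaussian measure of spectral constraints were studied by Reis and Rothvoss [20]. The fact that determinants are affine under rank-one updates is central to Marcus, Spielman and Srivastava [18], and Dereziński and Mahoney [9] used determinant weights to remove the bias of averaged matrix inverses. The function $F$ in Lemma 2 is a sum of the rank-one convex functions introduced by Šverák [23]. In dimension one with equal points, identity (8) reduces to de Moivre's formula for the mean deviation of a binomial variable.
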